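# Tickets Priced by Length, or Why Weighted Venetian Routing Squares the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Weighted Venetian Routing we are given a digraph with $m$ arcs, two vertices $s$ and $t$, and a collection of arc-disjoint paths. The value of an $st$-path is the total length of the given paths with which it shares an arc. Caprara, Italiano, Mohan, Panconesi and Srinivasan showed that shortest path computations find a solution of value $O(opt^2)$. We prove that the exponent 2 cannot be lowered unless FPT = W[1], even in time $f(opt)\cdot m^{O(1)}$. Under the Gap Exponential Time Hypothesis we also determine the lower-order term for such running times: a factor $2^{\Omega(\sqrt{\log opt})}$ can be saved, and a factor $2^{\omega(\sqrt{\log opt})}$ cannot. The lower bounds come from a game played on flags of subspaces.

**Key words:** Venetian routing, minimum label path, hardness of approximation, parameterized complexity, Gap-ETH.

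## 1 Introduction

Imagine a lagoon city in which every gondola line runs one way, and a day ticket for a line costs one coin for each of its legs. A traveller who knows that her errand can be done for $L$ coins has an easy plan. She ignores the lines that cost more than $L$ and takes a route with as few legs as possible. It has at most $L$ legs, so even if each needs a new ticket she pays at most $L^2$. The plan makes no attempt to use a ticket twice, and one would expect a little thought to do much better. We show that, under standard complexity assumptions, it cannot.

**From coins to lightpaths.** The Venetian Routing problem (VR) was introduced by Caprara et al. [2] to model wavelength rerouting in optical networks. An instance consists of a directed multigraph with $m$ arcs, a source $s$, a sink $t$, and pairwise arc-disjoint *laid-out* paths of length at most $\ell$. One seeks an $st$-path sharing arcs with as few laid-out paths as possible. In *Weighted* VR (WVR) each such path is charged its length, which reflects the work of moving a lightpath to another wavelength.

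Theorem 3.5 of [2] gives an $O(\min\{opt,\sqrt m\})$-approximation for WVR. The first term comes from the traveller's plan, and this paper determines how far that term can be improved.

### 1.1 Our results

An *FPT algorithm* is one that runs in time $f(opt)\cdot m^{O(1)}$ for a computable $f$. This includes all polynomial-time algorithms. We prove the following lower bounds, where $\varepsilon>0$ is any constant.

(1.1) Unless FPT = W[1], no FPT algorithm for WVR guarantees value $O(opt^{2-\varepsilon})$ (Theorem 2.1).

(1.2) The difficulty is not confined to very small optima. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm guarantees value $opt^{2-\varepsilon}\cdot m^{o(1)}$ (Theorem 2.2).

(1.3) Under Gap-ETH, no FPT algorithm guarantees value $opt^2/2^{\omega(\sqrt{\log opt})}$ (Theorem 2.3).

All three hold even when the laid-out paths have equal length. The last one is matched by an upper bound.

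(2.1) There is a deterministic FPT algorithm that guarantees value $6\,opt^2/2^{\frac13\sqrt{\log opt}}$ (Theorem 3.1).

The hard instances encode a game. An inspector reveals a flag of subspaces $W_0\subset W_1\subset\dots\subset W_b$ of $\mathbb F_q^{b+1}$, one at a time. The traveller discloses an encoded assignment on each subspace and answers spot checks along the way. She then buys a ticket recording what she disclosed, but not the order in which she did so.

With a satisfying assignment she needs only $q^{O(b)}$ tickets. Without one, the spot checks keep forcing her to switch to codewords that agree with her earlier disclosures. Each switch nearly identifies the subspace on which it took place, so her ticket nearly identifies the flag. There are about $q^{b^2/2}$ flags.

### 1.2 Related work

When arbitrary arc sets replace the laid-out paths, VR becomes the minimum label path problem. Hardness in terms of the input size is studied in [2, 3, 12], and exact parameterized complexity in [8].

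Marx [17] showed that minimum satisfying assignments of monotone formulas have no parameterized approximation with ratio depending only on the optimum, unless FPT = W[2]. Guruswami, Lin, Ren and Zheng [10] recently strengthened the ratio to $n^{o(1)}$. These results transfer to minimum label path. However, the reduction repeats each variable far more often than the gap it creates, and WVR charges for every repetition. To reach the exponent 2, the gap must be almost as large as the number of occurrences of a label, and must also exceed any fixed power of the number of labels in an optimal solution. We know of no earlier reduction with both properties. A related trade-off, between degree and gap in Min-Rep, is studied in [15].

Closest in spirit is the theorem of Dinur and Manurangsi [6] that, under Gap-ETH, the trivial $O(k)$-approximation for 2-CSPs with $k$ variables is optimal up to a factor $2^{(\log k)^{1/2+\rho}}$, for every $\rho>0$. As in [4, 6], we work with large groups of clauses.

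Several other ingredients are borrowed. The backward arcs that thread a label into a path come from [2]. Hashing and coding were used to create parameterized gaps in [14, 17]. Our codes are a form of lossless expander (see [11]), built from generic polynomials in the manner of [1]. The algorithm combines local consistency [9] with the record counting used to analyze randomized search trees [18].

### 1.3 Preliminaries

Logarithms are to base 2. We use the following hypotheses, where $M$ is the number of clauses of a 3-CNF formula.

- **FPT $\ne$ W[1]** [7]. There is no $f(\kappa)N^{O(1)}$-time algorithm, with $f$ computable, deciding whether an $N$-vertex graph has a $\kappa$-clique.
- **Randomized ETH** [13]. For some $\delta_0>0$, no bounded-error algorithm decides satisfiability in time $O(2^{\delta_0M})$.
- **Gap-ETH** [5, 16]. For some $\delta_0,\gamma_0>0$, no deterministic $O(2^{\delta_0M})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

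**Fact 1.1** *Under randomized ETH, for every $c$ there is a $\kappa$ such that $\kappa$-Clique has no bounded-error $O(N^c)$-time algorithm.*

To see this standard fact, split the clauses into $\kappa$ parts, create a vertex for each satisfying assignment of each part, and join consistent assignments of different parts. Then $N\le\kappa\,2^{3\lceil M/\kappa\rceil}$.

All our reductions start from a *system* $\Phi$. It has *blocks* $\beta$, which take values in $\{0,1\}^{n_\beta}$, and a list of *clauses*, each a predicate on at most three blocks. The list is split into $h$ *groups* of equal size. We write $B_i$ for the set of blocks occurring in group $i$. A *solution of group $i$* is an assignment to $B_i$ that satisfies all clauses of the group. The system is *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of all clauses.

## 2 Hardness of Approximation

Throughout this section $q\ge32$ is a power of two, $b\ge 1$, and $V=\mathbb F_q^{b+1}$.

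### 2.1 Subspaces and codes

An *extension* of a subspace $W$ is a subspace $W'\supset W$ of dimension $\dim W+1$. A $j$-dimensional subspace has $D_j=(q^{b+1-j}-1)/(q-1)\ge q^{b-j}$ extensions, and $V$ has at most $2q^b$ hyperplanes.

A set $A\subseteq V$ is *small* if $|A|\le|V|/16$. A subspace $W'$ is *light* for $A$ if $|A\cap W'|\le|W'|/2$.

**Lemma 2.1** *(a) If $A$ is small and $\dim W\le b-1$, then at least $4/5$ of the extensions of $W$ are light for $A$. (b) If $W'$ is light for $A$, then fewer than $q$ hyperplanes of $W'$ are contained in $A$.*

**Proof.** (a) The sets $W'\setminus W$ partition $V\setminus W$ into equal parts, and $A$ has density at most $1/15$ in $V\setminus W$. By Markov's inequality, $A$ has density at most $1/3$ in at least $4/5$ of the parts. For such a part, its density in $W'$ is at most $1/q+1/3\le1/2$.

(b) Suppose that $u\ge1$ hyperplanes of $W'$ lie in $A$, and let $Y$ count those containing a uniformly random point of $W'$. Then $\mathrm E[Y]=u/q$ and $\mathrm E[Y^2]=u/q+u(u-1)/q^2$. Hence
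$$\frac12\ge\Pr[Y>0]\ge\frac{\mathrm E[Y]^2}{\mathrm E[Y^2]}=\frac{u}{q+u-1},$$
which gives $u\le q-1$. □

A *code* consists of a class $\mathcal F$ of functions $V\to\Sigma$ and a map $E:\{0,1\}^n\to\mathcal F$. For a set $X$ of values and $v\in X$, put
$$\mathrm{Col}_X(v)=\{z\in V:\ E(v)(z)=E(v')(z)\text{ for some }v'\in X\setminus\{v\}\}.$$
The code is *$K$-isolating* if every nonempty $X$ with $|X|\le K$ contains a $v$ for which $\mathrm{Col}_X(v)$ is small.

**Lemma 2.2** *There is an integer $a$, computable from $|V|$ and $K$, such that for every $n$ there is a $K$-isolating code with $|\Sigma|\le2^{32n/|V|+a}$. Here $\mathcal F$ is the class of all functions. The code can be evaluated in time polynomial in $|\Sigma|$, times a computable function of $|V|$ and $K$.*

**Proof.** Let $k=|V|/32$ and let $F$ be the algebraic closure of $\mathbb F_2$. Let $\mathcal P$ be the space of tuples $P=(P_z)_{z\in V}$ of $k$-variate polynomials over $F$ of degree at most $K$.

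For $u\le K$, a *collision pattern* gives a partition of $\{1,\dots,u\}$ for each $z\in V$. Its *deficiency* $\Delta$ is the sum over $z$ of $u$ minus the number of parts. We say that $P$ *admits* the pattern if there are distinct $v_1,\dots,v_u\in F^k$ such that $P_z(v_i)=P_z(v_j)$ whenever $i$ and $j$ share a part at $z$.

A polynomial of degree at most $K$ can take arbitrary values at $u$ distinct points. So for fixed points the pattern imposes $\Delta$ independent linear conditions on $P$. The tuples admitting it therefore lie in a variety of dimension at most $ku+\dim\mathcal P-\Delta$. As there are finitely many patterns, some $P$ admits no pattern with $\Delta>ku$. Its coefficients lie in a finite field $\mathbb F_{2^a}$. We can find such a $P$ by search, because the first-order theory of $F$ is decidable.

Let $\Sigma$ be the extension of $\mathbb F_{2^a}$ of degree $\lceil n/(ak)\rceil$. Embed $\{0,1\}^n$ in $\Sigma^k$ and set $E(v)(z)=P_z(v)$. For a set $X$ of $u\le K$ values, the collisions form a pattern of deficiency at most $ku$. Thus $\sum_{v\in X}|\mathrm{Col}_X(v)|\le2ku$, and some $v$ has $|\mathrm{Col}_X(v)|\le2k=|V|/16$. □

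### 2.2 The game and its network

A *flag tree* is a rooted tree of depth $b$ in which each node $\mu$ of depth $j$ carries a $j$-dimensional subspace $W_\mu$. If $j<b$, then for each group $i$ the node has a *list* $\mathcal L(\mu,i)$ of $d_j\ge1$ distinct extensions of $W_\mu$. It has one child, carrying $W'$, for each pair $(i,W')$ with $W'\in\mathcal L(\mu,i)$. We denote the edge to this child by $(\mu,i,W')$. The number of leaves is
$$T=\prod_{j=0}^{b-1}h\,d_j .$$
In the *full* tree, $d_j=D_j$ for all $j$.

Fix a system $\Phi$, a flag tree, and a $bT$-isolating code $(\mathcal F_\beta,E_\beta)$ for each block. A *table* $\tau$ on a subspace $W$ gives, for each block $\beta$, the restriction $\tau_\beta$ to $W$ of some member of $\mathcal F_\beta$. A *state* consists of a subspace $W$, a table $\tau$ on $W$, a set $R$ of at most $b$ groups, and a solution $\alpha_i$ of each group $i\in R$, such that
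$$E_\beta(\alpha_i(\beta))\big|_W=\tau_\beta\qquad\text{for all }i\in R,\ \beta\in B_i. \tag{1}$$

The game starts at the root, where the traveller chooses a table on $\{0\}$ and $R$ is empty. At a non-leaf node $\mu$ there are four moves.

1. The inspector names a group $i$.
2. If $i\notin R$, the traveller adds $i$ to $R$ and chooses $\alpha_i$. Otherwise she passes.
3. The inspector names $W'\in\mathcal L(\mu,i)$.
4. The traveller extends the table to $W'$, and play moves to the corresponding child.

Each of her moves must produce a state, and she loses if she has no such move. A state reached at a leaf is *final*. A set $S$ of final states is *winning* if she has a strategy that always ends in $S$.

We delete every move of the traveller after which the inspector can force her to lose. If no opening move remains, then $\Phi$ is unsatisfiable by Lemma 2.4 below, and the reduction stops with that answer. Otherwise let $\sigma$ be the least size of a winning set. Clearly $1\le\sigma\le T$.

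The network is built recursively from the game tree.

- A finished play becomes a path of three arcs, whose middle arc is labelled by the final state.
- A position where the inspector moves becomes the series composition of the networks of his options.
- A position where the traveller moves becomes the parallel composition of the networks of her options.

The terminals of the whole network are $s$ and $t$. We call the arcs built so far *forward* arcs.

A final state and the inspector's moves up to any moment determine the traveller's replies up to that moment. Two plays with the same final state therefore first differ at a move of the inspector. Consequently a label occurs at most $T$ times, and any two of its occurrences lie in different members of one series composition.

List the occurrences of a label as $e_1,\dots,e_u$ in the order given by these compositions. Add a *backward* arc from the head of $e_{j+1}$ to the tail of $e_j$, for each $j<u$. This threads the occurrences into a simple path of length $2u-1$. Subdivide one of its arcs until the length is exactly $2T$, and declare it a laid-out path.

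**Lemma 2.3** *The resulting WVR instance has $opt=2T\sigma$.*

**Proof.** We may ignore the subdivisions. Fix a set $S$ of labels, and call a forward arc *usable* if it is unlabelled or has its label in $S$. By induction on the game tree, usable arcs connect $s$ to $t$ if and only if $S$ is winning. It remains to show that backward arcs do not help.

Let $Z$ be the set of vertices reachable from $s$ by usable arcs, and suppose $t\notin Z$. Let $Y$ be the set of vertices from which some path of forward arcs, usable or not, reaches $t$ while avoiding $Z$. Then $t\in Y$ and $s\notin Y$. We show that no usable or backward arc enters $Y$.

If $(x,y)$ is usable and $y\in Y$, then $x\notin Z$, so $x\in Y$.

Suppose that $(x,y)$ is backward and $y\in Y$. There is a series composition $G_1,\dots,G_r$ with $y$ interior to $G_i$ and $x$ interior to $G_j$, where $i<j$. The path from $y$ that avoids $Z$ visits the exit of $G_i$ and then the exit of $G_r$, so both are in $Y$. Every forward path from $s$ to any other vertex of $G_j,\dots,G_r$ visits the exit of $G_i$. Hence none of these vertices is in $Z$, and $x\in Y$. □

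Let $\Lambda$ be the number of ways to choose a hyperplane, a table on it, and assignments to at most $b$ of the sets $B_i$. The network has at most $4T\Lambda$ arcs. Given the tree and the codes, it can be built in time polynomial in $T\Lambda$ and the size of $\Phi$.

**Lemma 2.4** *If $\Phi$ is satisfiable, there is a winning set of size at most $2q^b\min\{h^b,2^h\}$.*

**Proof.** The traveller answers according to one satisfying assignment and its encodings. The final state then depends only on the last hyperplane and on $R$. □

### 2.3 Why a cheating traveller needs many tickets

A *profile* $\pi$ consists of a set $R$ of at most $b$ groups and a small set $A_{i,\beta}$ for each $i\in R$ and $\beta\in B_i$. A list is *unfair* to a set $A$ if fewer than half of its members are light for $A$. An edge $(\mu,i,W')$ with $i\in R$ is called

- *marked* for $\pi$, if at least a $\gamma/4$ fraction of the clauses of group $i$ have a block $\beta$ such that $W_\mu\subseteq A_{i,\beta}$ and $W'$ is light for $A_{i,\beta}$;
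- *exceptional* for $\pi$, if $\mathcal L(\mu,i)$ is unfair to $A_{i,\beta}$ for some $\beta\in B_i$.

The profile *explains* a leaf if every edge from the root to that leaf is marked or exceptional for it.

**Lemma 2.5** *If $\Phi$ is $\gamma$-far, there are at most $\sigma$ profiles that together explain at least $(\gamma/4)^bT$ leaves.*

**Proof.** Fix a strategy that uses $\sigma$ final states. For a non-leaf node $\mu$ and a group $i$, let $\alpha^{\mu,i}$ be the solution of group $i$ that the traveller holds after move 2, whether new or old. There are at most $bT$ such pairs $(\mu,i)$.

For a block $\beta$, start with the set $X$ of all values $\alpha^{\mu,i}(\beta)$. Repeatedly remove a value $v$ for which $\mathrm{Col}_X(v)$ is small, and record this set as $A_\beta(v)$. Since the code is $bT$-isolating, the process exhausts $X$. If $v'$ is removed after $v$, then $A_\beta(v)$ contains every point at which $E_\beta(v)$ and $E_\beta(v')$ agree.

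Give each final state of the strategy the profile with its own set $R$ and with $A_{i,\beta}=A_\beta(\alpha_i(\beta))$. Solutions are never changed once chosen. So whether an edge $(\mu,i,W')$ is marked, or exceptional, is the same for the profiles of all leaves below it. Call the edge *good* if it is one of the two. It suffices to show that at least a $\gamma/4$ fraction of the edges leaving any non-leaf node $\mu$ are good.

For each block $\beta$, let $x(\beta)$ be the value removed last among the values $\alpha^{\mu,i}(\beta)$ with $\beta\in B_i$. By (1), all these values have the same encoding on $W_\mu$. Let $\gamma_i$ be the fraction of group $i$ that $x$ violates. The average of the $\gamma_i$ is at least $\gamma$.

A clause of group $i$ violated by $x$ is satisfied by $\alpha^{\mu,i}$. It therefore has a block $\beta$ with $\alpha^{\mu,i}(\beta)\ne x(\beta)$, and for this block
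$$W_\mu\subseteq A_\beta(\alpha^{\mu,i}(\beta)). \tag{2}$$

Give an exceptional edge the score 1. Give any other edge, as its score, the fraction of clauses that meet the condition in the definition of "marked". The edges belonging to $\mathcal L(\mu,i)$ have average score at least $\gamma_i/2$. Indeed, either all of them are exceptional, or at least half of the list is light for each set in (2).

The average score at $\mu$ is thus at least $\gamma/2$. An edge that is not good scores less than $\gamma/4$, so at least a $\gamma/4$ fraction of the edges are good. □

**Lemma 2.6** *Let $\pi$ be a profile and $\mu$ a node of depth $j$ in the full tree. At most $2q^b(12bq/\gamma)^{b-j}$ paths from $\mu$ down to a leaf have all their edges marked for $\pi$.*

**Proof.** Such a path is determined by its sequence of groups and subspaces. We choose the last subspace in at most $2q^b$ ways and work upwards. Given $W'$, there are at most $b$ choices of $i\in R$. By Lemma 2.1(b), each clause of group $i$ meets the marking condition for fewer than $3q$ hyperplanes $W$ of $W'$. So at most $12q/\gamma$ hyperplanes $W$ meet it for a $\gamma/4$ fraction of the clauses. □

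### 2.4 The exponent 2 cannot be lowered

**Theorem 2.1** *If for some $\varepsilon>0$ an FPT algorithm for WVR always returns a solution of value $O(opt^{2-\varepsilon})$, then FPT = W[1].*

**Proof.** Assume $\varepsilon\le1$ and put $b=\lceil24/\varepsilon\rceil$. Given an $N$-vertex instance of $\kappa$-Clique, take $\kappa$ blocks of $\lceil\log N\rceil$ bits. For each pair of blocks, take a clause saying that they name adjacent vertices. Each clause forms its own group, so $h=\binom\kappa2$. The system is satisfiable if there is a $\kappa$-clique, and is $(1/h)$-far otherwise.

Take $q\ge\max\{h,48b,32\kappa\}$ and use the full tree. By Lemma 2.1(a) it has no exceptional edges. If there is no clique, Lemmas 2.5 and 2.6 give
$$\sigma\ge\frac{T}{2q^b(48bqh^2)^b}\ge\frac{T}{2q^{5b}}.$$
If there is a clique, Lemma 2.4 gives $\sigma\le2q^{2b}$. By Lemma 2.3,
$$opt\le4Tq^{2b}\ \text{ with a clique},\qquad opt\ge T^2q^{-5b}\ \text{ without one}. \tag{3}$$
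Since $T\ge q^{b^2/2}$, we have $T^\varepsilon\ge q^{12b}$. So when there is a clique,
$$q\cdot opt^{2-\varepsilon}\le16\,T^2q^{1-8b}<T^2q^{-5b}. \tag{4}$$
Let $q$ be the least admissible power of two that also exceeds the constant in the algorithm's guarantee. Then the value returned tells the two cases apart.

With the codes of Lemma 2.2, a table on a hyperplane has at most
$$\kappa\cdot\frac{|V|}q\left(\frac{32\lceil\log N\rceil}{|V|}+a\right)\le\lceil\log N\rceil+a\kappa|V|$$
bits. Assignments to $b$ groups take $2b\lceil\log N\rceil$ bits. Hence $T\Lambda$ is at most $N^{2b+1}$ times a computable function of $\kappa$. In both cases $opt\le2T^2$, which is also bounded in terms of $\kappa$. As $b$ does not depend on $\kappa$, we have decided $\kappa$-Clique in FPT time. □

The same instances show that a small optimum is of little help to the $\lceil\ell/2\rceil$-approximation of [2] for the unweighted problem.

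**Corollary 2.1** *Let $c,\varepsilon>0$. Unless FPT = W[1], VR has no $(opt^c\,\ell^{1-\varepsilon})$-approximation algorithm running in time $f(opt+\ell)\,m^{O(1)}$ with $f$ computable.*

**Proof.** In the instances above $\ell=2T$, and the VR optimum is $\sigma$. If $b$ is large in terms of $c$ and $\varepsilon$, then $(2q^{2b})^{c+1}(2T)^{1-\varepsilon}<T/(2q^{5b})$. □

### 2.5 Hardness when *opt* is polynomially large

We now let $q$ be a small power of $N$. Arbitrary tables would be too numerous, so we restrict them to have low degree.

**Theorem 2.2** *Assume randomized ETH. For all $\varepsilon>0$ and $c\ge1$ there is a $\delta>0$ such that no randomized $O(m^c)$-time algorithm for WVR returns, with probability at least $2/3$ on every instance, a solution of value at most $opt^{2-\varepsilon}m^\delta$.*

**Proof.** We keep $b$, the system and the full tree from Theorem 2.1, with $\kappa$ a constant to be chosen and $N$ large. Put $r=\kappa(b+1)$. The polynomials of degree at most $r$ in $b+1$ variables form a space of dimension $g=\binom{r+b+1}{b+1}$.

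Let $q$ be the largest power of two not exceeding $N^\eta$, and let $K=bT$. Since $K|V|=q^{O(b^2)}$, we can fix $\eta=\eta(\kappa,b)>0$ so that
$$(2K|V|)^g\le\sqrt N .$$
In particular $q\le N^{1/g}$, so there is an $\mathbb F_q$-vector space $\Sigma$ with $N^{4/g}\le|\Sigma|\le N^{5/g}$. Let $\mathcal F$ consist of the maps $V\to\Sigma$ whose coordinates are polynomials of degree at most $r$. Choose $E(v)\in\mathcal F$ independently and uniformly for each of the at most $2N$ values $v$, and use this code for all blocks.

We claim that the code is $K$-isolating with probability $1-o(1)$. Suppose that a set $X$ of $u\le K$ values violates the definition. Each $\mathrm{Col}_X(v)$ then has more than $|V|/16\ge r|V|/q$ points. By the Schwartz–Zippel lemma, no nonzero polynomial of degree at most $r$ vanishes on it. So it contains $g$ points at which the values of a random member of $\mathcal F$ are independent and uniform. For each of these points choose a *partner* in $X\setminus\{v\}$ that collides with $v$ there.

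Either in a given ordering of $X$ or in its reverse, at least $gu/2$ of the chosen partners precede their $v$. There are at most $(2N)^u(2K|V|)^{gu}$ ways to specify the ordered set together with these points and earlier partners. Exposing the codewords in order, we see that the specified collisions occur with probability at most $|\Sigma|^{-gu/2}\le N^{-2u}$. The failure probability is thus at most $\sum_{u\ge1}(2/\sqrt N)^u=o(1)$, as claimed.

On a hyperplane, the polynomials of degree at most $r$ have dimension $\binom{r+b}{b}=g(b+1)/(r+b+1)\le g/\kappa$. Counting all $\kappa$ blocks, a hyperplane therefore has at most $|\Sigma|^g\le N^5$ tables. So the network is built in time $O(N^C)$, where $C$ depends on $b$ but not on $\kappa$.

Choose $\kappa$ by Fact 1.1 for the exponent $cC$, and put $\delta=\eta/(2C)$. Then $m^\delta\le q$ for large $N$. By (3) and (4), the supposed algorithm decides $\kappa$-Clique with bounded error in time $O(N^{cC})$, a contradiction. □

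### 2.6 A sharp negative result under Gap-ETH

We have $\log T=\Omega(b^2)$, so we now aim to lose only a constant factor at each level of the tree. We take $q$ and $\gamma$ constant and put $h=qb$, so that $b$ groups form a small part of the system. In the full tree, Lemma 2.6 still loses a factor $b$ per level. Thinning the lists removes it. In the next lemma, hidden constants depend only on $q$ and $\gamma$.

**Lemma 2.7** *Let $b$ be sufficiently large and $h=qb$. There are list sizes $d_j$ with $T\ge q^{b^2/2}$ such that every system with $h$ groups and at most $2^h$ blocks has a flag tree with these sizes in which each profile explains at most $2^{O(b)}$ leaves.*

**Proof.** Call depth $j$ *thinned* if $D_j\ge hb^3$. At thinned depths put $d_j=\lceil D_j/h\rceil$, so that $d_j\ge b^3$ and $d_j/D_j\le2/h$. At the remaining $O(\log b)$ depths put $d_j=D_j$. Then $T\ge\prod_jD_j\ge q^{b^2/2}$.

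For every non-leaf node of the full tree and every group, independently choose a uniformly random list of the prescribed size. An edge *survives* if its subspace is on its list. Our tree consists of the nodes joined to the root by surviving edges. Note that the full tree has $2^{O(b^2)}$ nodes, and that being marked does not depend on the lists. We show that each of the following properties fails with probability at most $1/4$.

*(i) For every small set $A$, at most $|V|$ lists are unfair to $A$.*

By Lemma 2.1(a), a complete list is never unfair to $A$. By the same lemma and Hoeffding's inequality for sampling without replacement, a thinned list is unfair with probability at most $e^{-b^3/6}$. The probability that $|V|$ lists are unfair to $A$ is therefore at most $(2^{O(b^2)}e^{-b^3/6})^{|V|}\le8^{-|V|}$. There are at most $2^{|V|}$ sets $A$.

*(ii) For every profile $\pi$ and node $\mu$, the number $X_{\pi,\mu}$ of paths from $\mu$ down to a leaf whose edges all survive and are marked for $\pi$ is at most $2^{O(b)}$.*

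Let $j$ be the depth of $\mu$. By Lemma 2.6 and $h=qb$,
$$\mathrm E[X_{\pi,\mu}]\le2q^b\left(\frac{12bq}{\gamma}\cdot\frac2h\right)^{b-j}h^{O(\log b)}\le\lambda,$$
where $\lambda=2^{O(b)}$ does not depend on $\pi$ or $\mu$.

Condition on the survival of $u$ given paths from $\mu$. Any further path follows their union to one of at most $1+ub$ nodes, and then uses only new edges. The conditioning does not raise the probability that these new edges survive. Indeed, only the first of them can share a list with conditioned edges, and knowing other members of a list of fixed size can only lower its chance.

The conditional expectation of $X_{\pi,\mu}$ is thus at most $(1+ub)\lambda$. By induction, $\mathrm E[X_{\pi,\mu}^u]\le(ub\lambda)^u$ for all $u\ge1$, and so
$$\Pr[X_{\pi,\mu}\ge2ub\lambda]\le2^{-u}.$$
There are at most $2^h\cdot2^{|V|b2^h}\cdot2^{O(b^2)}$ pairs $(\pi,\mu)$. Hence some $u=2^{O(b)}$ suffices for a union bound, which proves (ii).

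Fix lists with both properties, and a profile $\pi$. It has at most $b2^h$ sets, and a list has at most $|V|$ members. By (i), at most $b2^h|V|^2=2^{O(b)}$ edges are exceptional for $\pi$. A leaf explained by $\pi$ is reached by marked edges either from the root or from the lower end of an exceptional edge. By (ii), there are at most $2^{O(b)}$ such leaves. □

**Theorem 2.3** *Assume Gap-ETH. For every $c\ge1$ there is a $C$ such that, for any function $f$, no $f(opt)\,m^c$-time algorithm for WVR returns a solution of value at most $opt^2/2^{C\sqrt{\log opt}}$ on all instances with sufficiently large $opt$.*

**Proof.** Let $\gamma=\gamma_0/2$. We will choose the constants $q$, $C$ and $b$, in this order. Put $h=qb$.

Given a large 3-CNF formula, repeat fewer than $h$ clauses so that their number $M$ is divisible by $h$, and split them into $h$ equal groups. Put two variables in the same block if they occur in exactly the same groups. There are at most $2^h$ blocks, with at most $3M$ bits in all, and each $B_i$ has at most $3M/h$ bits. In the two cases of Gap-ETH the system is satisfiable or $\gamma$-far, respectively.

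There are only constantly many profiles and flag trees, so a tree as in Lemma 2.7 can be found in polynomial time. We use the codes of Lemma 2.2. A table on a hyperplane then has at most $96M/q+O(1)$ bits, and assignments to $b$ groups take at most $3M/q$ bits. Thus $T\Lambda=O(2^{99M/q})$, where only the hidden constant depends on $b$. Also $opt\le2T^2$ is bounded by a constant. We can therefore fix $q$, in terms of $c$ and $\delta_0$ alone, so that building the network and running the algorithm take time $O(2^{\delta_0M})$ for every fixed $b$.

By Lemmas 2.3, 2.4, 2.5 and 2.7, there is a constant $C_1=C_1(q,\gamma)>0$ such that, for all large $b$,
$$opt\le T\,2^{C_1b}\ \text{ if $\Phi$ is satisfiable},\qquad opt\ge T^2\,2^{-C_1b}\ \text{ if $\Phi$ is $\gamma$-far}.$$
In both cases $opt\ge T\ge q^{b^2/2}$, so $\sqrt{\log opt}\ge b$.

Put $C=4C_1$, and take $b$ large enough for the algorithm's guarantee to apply. On a satisfiable formula the algorithm returns a value of at most $T^22^{-2C_1b}$. It therefore distinguishes the two cases, contradicting Gap-ETH. □

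## 3 An Approximation Algorithm

### 3.1 Matching the lower bound

The saving left open by Theorem 2.3 can be attained. We guess the order in which an optimal path uses its tickets, and then fill in actual tickets so that each depends on only a few others.

**Theorem 3.1** *There is a deterministic algorithm for WVR that runs in time $opt^{O(opt)}m^{O(1)}$ and returns a solution of value at most $6\,opt^2/2^{\frac13\sqrt{\log opt}}$ on every feasible instance with $opt\ge1$.*

**Proof.** Call an arc *free* if it lies on no laid-out path. An *itinerary of weight $L$* consists of

- a word $w_1\dots w_u$ with $u\le L$;
- a positive length $\ell_a$ for each letter $a$ of the word, with $\sum_a\ell_a=L$;
- an index $j_i\le\ell_{w_i}$ for each position $i$.

Up to renaming letters there are $L^{O(L)}$ itineraries. A *realization* assigns to each position $i$ a laid-out path $Q_i$ of length $\ell_{w_i}$. Writing $e_i$ for the $j_i$-th arc of $Q_i$, we require possibly empty paths of free arcs from $s$ to $e_1$, from each $e_i$ to $e_{i+1}$, and from $e_u$ to $t$. A realization yields an $st$-path whose value is at most the total length of the distinct $Q_i$.

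Realizations that give equal letters equal paths are the solutions of a constraint problem. Its variables are the letters, and its constraints are unary or binary. Let $\mathcal H$ be the largest family of assignments to at most three letters such that

- no member violates a constraint;
- the family is closed under restriction;
- each member on at most two letters extends, within the family, to any further letter.

Repeated deletion computes $\mathcal H$ in polynomial time. We try $L=1,2,\dots$ and stop at the first itinerary with $\mathcal H\ne\emptyset$. An optimal simple path gives such an itinerary, so $L\le opt$.

*Rounding.* Process the letters in some linear order. For a position $i$, let $i^-$ and $i^+$ be the nearest positions on its left and right whose letters precede $w_i$ in this order. Positions that do not exist are omitted. Let $Q_i$ be the first laid-out path, in a fixed enumeration, for which
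$$w_{i^-}\mapsto Q_{i^-},\qquad w_i\mapsto Q_i,\qquad w_{i^+}\mapsto Q_{i^+}$$
belongs to $\mathcal H$.

This is always possible, because of the following invariant: after each letter is processed, any two treated positions with no treated position between them define a member of $\mathcal H$. The invariant and the extension property supply $Q_i$. All new positions in one gap receive the same path, so the invariant is preserved. At the end it applies to all consecutive positions, and we have a realization.

*Signatures.* Scan the word leftwards from $i$. A letter is a *left record* of $i$ if it precedes, in our order, both $w_i$ and all letters met earlier in the scan. Right records are defined symmetrically. The *signature* of $i$ consists of $w_i$ and its two sets of records.

The signature of $i$ determines that of $i^-$. The letter of $i^-$ is the last left record of $i$ in our order, and its left records are the other left records of $i$. Its right records are those right records of $i$ that precede $w_{i^-}$. The same holds symmetrically for $i^+$. By induction along the order, positions with equal signatures receive equal paths.

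*Choosing the order.* Let $x=\lfloor\frac13\sqrt{\log L}\rfloor$ and $k=2^x$. Call a letter $a$ *long* if $\ell_a>L/k$. There are fewer than $k$ long letters. Put them first, in uniformly random order.

Fix a position $i$ with a long letter. All its records are long. Let $a_1=w_i,a_2,\dots,a_r$ be the distinct long letters in order of first appearance in the leftward scan. For $j\ge2$, the letter $a_j$ is a record with probability $1/j$, independently of the others. So the number $\rho$ of left records satisfies
$$\mathrm E[2^\rho]=\prod_{j=2}^r\left(1+\frac1j\right)=\frac{r+1}2\le\frac k2,$$
and $\Pr[\rho>2x]\le1/(2k)$. The same holds on the right. Hence for some order at most $L/k$ positions with long letters have more than $2x$ records on either side. We find such an order by trying all of them.

*The value.* Positions whose letter is not long cost at most $L\cdot L/k$ in total. Positions with a long letter and more than $2x$ records on some side cost at most $(L/k)\cdot L$. The remaining positions have at most $k^{4x+1}=2^{4x^2+x}\le L/k$ signatures, each costing at most $L$. The value is therefore at most
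$$\frac{3L^2}k\le\frac{6L^2}{2^{\frac13\sqrt{\log L}}}.$$
The right-hand side increases with the integer $L$, and $L\le opt$. □

**Corollary 3.1** *Assume Gap-ETH, and let $c$ be any sufficiently large constant. The best value that can be guaranteed for WVR in time $f(opt)\,m^c$ is $opt^2/2^{\Theta(\sqrt{\log opt})}$, where the hidden constants may depend on $c$.*

### 3.2 Limits of these results

The algorithm of Theorem 3.1 runs in polynomial time when $opt=O(\log m/\log\log m)$. We have not shown that the same saving is possible in polynomial time for larger optima. Our lower bounds rest on hypotheses stronger than P $\ne$ NP. Finally, $opt$ is at most a small power of the size bound in our reductions, so they do not decide whether the other term in the guarantee of [2], namely $\sqrt m$, has the best exponent.
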